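\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Lb}{\overline{L}}
\newcommand{\ci}{c_{\mathrm{ind}}}
\newcommand{\cb}{c_{\mathrm{blind}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The threshold for sequence assembly from adversarially corrupted reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shotgun sequencing a long string must be rebuilt from short, randomly placed fragments called reads. Ganguly, Mossel, and R\'acz proposed a model in which the string is uniformly random of length $n$ and an adversary may make $\eps L$ edits in each read of length $L$. They proved that approximate reconstruction is possible from sufficiently long and numerous reads, and asked for the information-theoretic limits.

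We find the exact threshold in the standard regime, where $L$ is a constant multiple of $\ln n$ and the number of reads is a constant multiple of the number needed for coverage. It is given by a one-variable minimization involving the large deviation rate of the edit distance between independent strings. For every $\eps$ the transition is all-or-nothing. Above the threshold, a polynomial-time algorithm puts almost all reads in order, up to reversal and to errors of $O(\ln^2 n)$ positions. Below it, an adversary can ensure that, asymptotically, no algorithm orders the reads better than chance or gets closer to the string in edit distance than a guess made without data. The critical error rate for ordering the reads is exactly $\ci/4$, where $\ci$ is the normalized edit distance between independent random strings. For $\eps\le\ci/14$ we show that the same threshold governs approximate reconstruction of the string, with an approximation factor that tends to $1$ as $\eps\to0$.
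\end{abstract}

\section{Introduction}\label{sec:intro}

A sequencing machine reports many short pieces of a genome, called reads, without their locations. An assembler has to infer from the overlaps how these pieces fit together. The reads contain substitutions, insertions, and deletions, in proportions and patterns that vary from one technology to the next. It is therefore natural to ask how much data an assembler needs when it knows only how many errors a read can contain.

For error-free reads of a random sequence the answer is known. Motahari, Bresler, and Tse~\cite{MBT}, following work on sequencing by hybridization~\cite{Ukkonen,DFS}, found that the reads must be longer than the repeats of the sequence and must cover it, and that these conditions suffice. Independent substitution noise of moderate strength does not move this threshold, because it can be averaged out~\cite{MRTM}. Errors that are correlated across reads cannot be removed in that way.

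Ganguly, Mossel, and R\'acz~\cite{GMR} captured such errors by letting an adversary make up to $\eps L$ arbitrary edits in every read of length $L$. They showed that a sequential algorithm recovers a random sequence of length $n$ up to $O(\eps n)$ edits, provided that the read length and the coverage exceed their error-free values by large enough factors. Their main open problem was to find the fundamental limits of the model. In particular, they asked for which read lengths and numbers of reads reconstruction is possible, and how the adversary should play.

We determine the threshold and give an adversary that attains it. The obstruction is a pair of distant substrings within edit distance $4\eps L$ of each other, neither of which lies in the interior of a read. When such pairs are expected to occur, the adversary can use them to hide the large-scale order of the sequence completely. When they are not, a greedy algorithm recovers that order. This dichotomy holds at every error rate. For error rates below an explicit constant we also turn the order into an approximation of the sequence, so that the threshold is sharp for the reconstruction problem of~\cite{GMR}.

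\section{Problem setting}\label{sec:problem}

Let $\Sigma$ be an alphabet of size $q\ge2$. Strings are indexed from $0$. For an interval $J=[s,t)$ we write $x[J]$ or $x[s,t)$ for the substring of $x$ in positions $s,\dots,t-1$. The edit distance $\ed(x,y)$ is the least number of insertions, deletions, and substitutions that turn $x$ into $y$. The model of~\cite{GMR} is the following.
\begin{itemize}
\item The sequence $X$ is uniform in $\Sigma^n$.
\item The starting points $T_1,\dots,T_N$ are uniform in $\{0,\dots,n-L\}$, independent of each other and of $X$. The $i$th read is $R_i=X[T_i,T_i+L)$.
\item An adversary, who sees $X$ and $T=(T_1,\dots,T_N)$ and may randomize, chooses strings $\wt R_i$ with $\ed(R_i,\wt R_i)\le\eps L$. The algorithm is given the parameters and $\wt R_1,\dots,\wt R_N$.
\end{itemize}
We let $n\to\infty$ with
\[
L=\Lb\ln n,\qquad N=\lambda\,\frac nL\ln n,
\]
where $\Lb>0$, $\lambda>0$, and $\eps\in[0,1)$ are fixed. Covering $X$ takes $(1+o(1))(n/L)\ln n$ reads~\cite{LW}, so $\lambda$ is the normalized coverage. We write $\rho=N/(n-L+1)$ for the density of starting points; thus $\rho L=(\lambda+o(1))\ln n$. Implicit constants may depend on $q,\eps,\Lb,\lambda$, except in expansions for small $\eps$ or $d$, where they depend only on $q$. We omit rounding where it plays no role. ``With high probability'' means with probability tending to $1$.

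We consider two goals. An algorithm achieves \emph{approximate reconstruction with factor $C$} if, against every adversary, its output $\wh X$ satisfies $\ed(X,\wh X)\le C\eps n$ with high probability. The second goal is to put the reads in order. A \emph{layout} is a list of distinct read indices. It is \emph{accurate} if it contains $N-o(N)$ reads and, possibly after the whole list is reversed,
\[
T_i\le T_j+O(L^2)\qquad\text{whenever $i$ is listed before $j$.}
\]
Some tolerance is needed here, since the adversary can make reads with nearby starting points identical.

\section{Results}\label{sec:results}

When $\eps=0$, exact reconstruction is possible if $\Lb>2/\ln q$ and $\lambda>1$, and it is impossible if either inequality is reversed~\cite{MBT}. For $\eps>0$ the following was known.

\begin{theorem}[Ganguly, Mossel, and R\'acz~\cite{GMR}]\label{thm:GMR}
For every $C>3$ there are positive constants $\overline C,C',\eps_0$ such that approximate reconstruction with factor $C$ is possible whenever $0<\eps<\eps_0$, $\Lb\ge\overline C/\eps$, and $\lambda\ge C'/\eps$.
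\end{theorem}

They also remark that, for an unspecified factor $C$, the lower bounds on $\Lb$ and $\lambda$ can be taken independent of $\eps$. In the other direction, they observe that exact reconstruction fails when $\Lb<2/((1-\eps)\ln q)$.

To state our results, let $U_m$ and $V_m$ be independent uniform strings of length $m$, and put
\[
\ci=\lim_{m\to\infty}\frac{\E\,\ed(U_m,V_m)}m,\qquad
\cb=\lim_{m\to\infty}\min_{z\in\Sigma^*}\frac{\E\,\ed(z,U_m)}m,
\]
\[
I(d)=-\lim_{m\to\infty}\frac1m\ln\P\bigl(\ed(U_m,V_m)\le dm\bigr),\qquad d\ge0.
\]
These limits exist by Lemma~\ref{lem:rates}. The constant $\cb$ is the normalized error of the best guess made with no reads at all, and it lies in $[\ci/2,\ci]$. The threshold is expressed through
\begin{equation}\label{eq:Phi}
\Phi=\Phi(\eps,\Lb,\lambda)=\min_{0\le x\le1}\Bigl\{2\lambda(1-x)+\Lb\,x\,I\Bigl(\frac{4\eps}x\Bigr)\Bigr\},
\end{equation}
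where the second term is $0$ at $x=0$.

\begin{theorem}[The threshold]\label{thm:main}
Fix $\eps\in[0,1)$, $\Lb>0$, and $\lambda>0$.
\begin{enumerate}[(a)]
\item If $\Phi>2$, then there is a polynomial-time algorithm that, against every adversary, outputs an accurate layout with high probability.
\item If $\Phi<2$, then there is an adversary against which the following holds with high probability for every algorithm. Any ordering of the $N$ reads that the algorithm outputs has a fraction $1/2+o(1)$ of the pairs in the right order, and any string $\wh X$ that it outputs satisfies
\[
\ed(X,\wh X)\ge(\cb-o(1))\,n.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Approximate reconstruction down to the threshold]\label{thm:approx}
For $0<\eps\le\ci/14$ there is a constant $C(\eps)<7$, depending only on $\eps$ and $q$, with $C(\eps)=1+O(\sqrt\eps)$ and with the following property. Whenever $\Phi>2$, there is a randomized polynomial-time algorithm that, against every adversary, outputs a string $\wh X$ such that with high probability
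\[
\ed(X,\wh X)\le(C(\eps)+o(1))\,\eps n.
\]
\end{theorem}

In this range $C(\eps)\eps<\ci/2\le\cb$, so the optimal error jumps at $\Phi=2$. In particular, for every $C>1$ and all small enough $\eps>0$, approximate reconstruction with factor $C$ is possible if $\Phi>2$ and impossible if $\Phi<2$.

Here is the heuristic behind~\eqref{eq:Phi}. Suppose that two reads appear to overlap in a string $W$ of length $xL$. Each corrupted read is within $\eps L$ edits of its true source and within $\eps L$ edits of its supposed source. So $W$ is within $2\eps L$ of two substrings of $X$, and these are within $4\eps L$ of each other. Two given disjoint substrings of length $xL$ are this close with probability about $n^{-\Lb xI(4\eps/x)}$. The probability that no read spans either of them is about $n^{-2\lambda(1-x)}$. There are $n^2$ pairs of locations, so we expect $n^{2-\Phi}$ such ambiguities.

The next corollary describes the region $\Phi>2$.

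\begin{corollary}[Critical values]\label{cor:critical}
\begin{enumerate}[(a)]
\item If $\eps\ge\ci/4$, then $\Phi=0$ for all $\Lb$ and $\lambda$.
\item For $\eps<\ci/4$ define
\[
\Lb_c=\frac2{I(4\eps)},\qquad\lambda_c=\frac1{1-4\eps/\ci}.
\]
If $\Lb<\Lb_c$ or $\lambda<\lambda_c$, then $\Phi<2$. If $\Lb>\Lb_c$, then $\Phi>2$ for all large $\lambda$. If $\lambda>\lambda_c$, then $\Phi>2$ for all large $\Lb$.
\item As $\eps\to0$,
\[
\Lb_c=\frac2{\ln q}+\frac{8\eps\ln(1/\eps)}{(\ln q)^2}+O(\eps).
\]
For all small $\eps>0$ there are $\Lb>\Lb_c$ and $\lambda>\lambda_c$ with $\Phi<2$.
\end{enumerate}
\end{corollary}

At $\eps=0$ we have $\Phi=\min\{2\lambda,\Lb\ln q\}$, which gives the two separate conditions of~\cite{MBT}. Part (c) shows that a small amount of adversarial error already creates a tradeoff between read length and coverage. For $q=4$, Bilardi and Schimd~\cite{BS} prove that $\ci>0.359$, and their Monte Carlo confidence interval for $\ci$ lies in $[0.490,0.519]$. This places the critical error rate for DNA between $12\%$ and $13\%$.

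We know of no earlier matching bounds for this model with $\eps>0$. Besides~\cite{GMR}, the closest works are the following. Bresler, Bresler, and Tse~\cite{BBT} identified repeats that no read bridges as the obstruction to error-free assembly of a given sequence. The papers~\cite{MRTM,LKT} treat independent noise, and layout is also the criterion used in~\cite{MRTM}. Shomorony, Courtade, and Tse~\cite{SCT} give a sufficient read length for adversarial erasures when every position is sampled and each base is erased in a bounded number of reads. Marcovich and Yaakobi~\cite{MY} design strings whose substrings are far apart, so that they can be recovered from erroneous substrings.

Several ideas in the proofs come from earlier work. That a greedy mistake needs one repeat and two coverage gaps is the core of the analyses in~\cite{MBT,BBT}. Rearranging a sequence at its repeats is due to Ukkonen~\cite{Ukkonen}. Subadditive rate functions for approximate matches were used by Arratia and Waterman~\cite{AW}. The chains in the proof of Theorem~\ref{thm:approx} adapt the sequential algorithm of~\cite{GMR}. Two difficulties are particular to the present problem. The algorithm cannot identify the successor of a read, because the adversary can scramble the local order. The adversary, for its part, must hide many large rearrangements at once, and its choice of where to attack must not reveal the true one.

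\section{Assembly algorithm and its analysis}\label{sec:alg}

Section~\ref{sec:edit} collects the facts about edit distance that we need. Section~\ref{sec:layout} describes the layout algorithm and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}(a). Section~\ref{sec:sequence} proves Theorem~\ref{thm:approx}.

\subsection{Results on the edit distance}\label{sec:edit}

We use three standard properties.
\begin{enumerate}[(E1)]
\item $\ed(xx',yy')\le\ed(x,y)+\ed(x',y')$.
\item If $|x|=|y|$, then $\ed(x[J],y[J])\le\ed(x,y)$ for every interval $J$. This follows from the monotonicity of the dynamic programming table along its diagonals.
\item If $x$ is nonempty, there is a nondecreasing map $f:\{0,\dots,|x|\}\to\{0,\dots,|y|\}$ with $f(0)=0$ and $f(|x|)=|y|$ such that
\[
\sum_{[s,t)}\ed\bigl(x[s,t),\,y[f(s),f(t))\bigr)=\ed(x,y)
\]
for every partition of $[0,|x|)$ into intervals. We call $f$ an \emph{alignment} of $x$ to $y$. For a composition of alignments from $x$ to $y$ to $z$, the triangle inequality bounds the corresponding sum by $\ed(x,y)+\ed(y,z)$.
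\end{enumerate}
We also use McDiarmid's inequality~\cite{McD}: if a function of $k$ independent letters changes by at most $1$ when one letter changes, then it falls $t$ or more below its mean with probability at most $e^{-2t^2/k}$. It is shown in~\cite{GMR} that $\ed(U_m,V_m)/m\to\ci>0$ almost surely, and substitutions alone give $\ci\le1-1/q$. The next two lemmas are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:rates}
The limits defining $\ci$, $\cb$, and $I$ exist. Moreover:
\begin{enumerate}[(a)]
\item $\E\,\ed(U_k,V_m)\ge\ci(k+m)/2$ for all $k,m\ge0$.
\item $\E\,\ed(z,U_m)\ge\cb m$ for all $z$ and $m$, and $\ci/2\le\cb\le\ci$.
\item $\P(\ed(U_m,V_m)\le dm)\le e^{-mI(d)}$ for all $m$ and $d$.
\item $I$ is continuous, positive on $[0,\ci)$, and zero on $[\ci,\infty)$. As $d\to0$ we have $I(d)=\ln q-d\ln(1/d)+O(d)$.
\end{enumerate}
\end{lemma}

The second lemma is for the adversary. It produces pairs of close strings whose unlikeliness is shared equally between the two strings.

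\begin{lemma}\label{lem:Q}
Let $m\ge1$ and $k\ge0$ be integers and let $p=\P(\ed(U_m,V_m)\le k)$. There are a number $\Gamma=O(m^6)/p$ and a distribution $Q$ on $\Sigma^{2m}\times\Sigma^{2m}$, supported on pairs at edit distance at most $2k$, with the following property. Relative to the uniform distributions, $Q$ has density at most $\Gamma^2$ and each of its two marginals has density at most $\Gamma$.
\end{lemma}

From now on we write $F(x)=xI(4\eps/x)$, with $F(0)=0$, and $\psi(x)=2\lambda(1-x)+\Lb F(x)$. Thus $\Phi=\min_{[0,1]}\psi$.

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
By Lemma~\ref{lem:rates}(d), $F$ is continuous and vanishes exactly when $x\le x_0:=4\eps/\ci$. Taking $x=1$ gives (a), and taking $x=1$ or $x=x_0$ gives the first claim of (b). If $\Lb>\Lb_c$, then $\Lb F>2$ near $1$, and a large $\lambda$ makes $\psi>2$ elsewhere. If $\lambda>\lambda_c$, then $2\lambda(1-x)>2$ on a neighborhood of $[0,x_0]$, and a large $\Lb$ makes $\psi>2$ elsewhere. The expansion in (c) follows from that of $I$. Finally, at $(\Lb,\lambda)=(\Lb_c,\lambda_c)$,
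\[
\psi(1/2)=\lambda_c+\frac{I(8\eps)}{I(4\eps)}=2-\frac{4\eps\ln(1/\eps)}{\ln q}+O(\eps).
\]
This is less than $2$ for small $\eps$, and it remains so when $\Lb$ and $\lambda$ are increased slightly.
\end{proof}

\subsection{The layout algorithm}\label{sec:layout}

For $0\le g\le L$, say that the pair of reads $(i,j)$ \emph{fits at shift $g$} if there is a string $S\in\Sigma^{L+g}$ with
\begin{equation}\label{eq:fit}
\ed\bigl(S[0,L),\wt R_i\bigr)\le\eps L\qquad\text{and}\qquad\ed\bigl(S[g,g+L),\wt R_j\bigr)\le\eps L.
\end{equation}
Let $w(i,j)$ be the least shift at which $(i,j)$ or $(j,i)$ fits. Every pair fits at shift $L$. There are $O(q^{2L})=n^{O(1)}$ candidates for $S$, so $w$ can be computed in polynomial time. Substrings of $X$ are among the candidates, and hence
\begin{equation}\label{eq:true}
w(i,j)\le|T_i-T_j|.
\end{equation}
Conversely, \eqref{eq:fit} puts $S[0,L)$ within $2\eps L$ of $R_i$ and $S[g,g+L)$ within $2\eps L$ of $R_j$. Applying (E2) to $S[g,L)$ in both places, we see that a fit at shift $g$ implies
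\begin{equation}\label{eq:repeat}
\ed\bigl(X[T_i+g,T_i+L),\,X[T_j,T_j+L-g)\bigr)\le4\eps L.
\end{equation}

Assume $\Phi>2$ for the rest of Section~\ref{sec:alg}. Then $\lambda=\psi(0)/2>1$. Fix $\eta\in(0,1)$ with $2\eta(1+\lambda)<\Phi-2$. The algorithm has five steps.
\begin{enumerate}
\item Form the graph $H$ on the reads in which $i$ and $j$ are adjacent when $w(i,j)\le\eta L$. Call a component \emph{large} if it has at least $3L^3$ reads, and \emph{small} otherwise.
\item In each large component, pick any read, find a read $r$ at the greatest graph distance from it, and list the component by increasing graph distance from $r$. The first $L^3$ reads and the last $L^3$ reads of this list are the two \emph{tips} of the component.
\item Form a complete graph whose vertices are the tips and the small components. The weight of an edge is the least $w(i,j)$ with $i$ in one endpoint and $j$ in the other. The \emph{cost} of two tips is the least total weight of a path between them whose inner vertices are all small components.
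\item If there are $\nu$ large components, do the following $\nu-1$ times: among the tips not yet joined, join two of least cost.
\item Concatenate the lists from Step 2 along the joined tips, reversing them as needed. Discard the small components.
\end{enumerate}
Step 2 is the familiar double breadth-first search (see, e.g.,~\cite{CDK}). It locates the ends of a component only roughly. This will cost factors $L^{O(1)}$ in a union bound, which do not affect the threshold.

\subsection{Analysis of the layout algorithm}\label{sec:analysis}

Sort the reads by starting point, breaking ties by index; this is the \emph{true order}. A \emph{gap} is the closed interval between two consecutive starting points. It is \emph{wide} if its length exceeds $\eta L$. Put $D=L^5$, and let $G_0(s)$ be the total length of the wide gaps that meet $[s-D,s+D]$. We treat the two ends of $X$ as very wide gaps by setting, for $s\in\{0,\dots,n-L\}$,
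\[
G_{\max}=\frac{(1+\eta)\ln n}\rho,\qquad
G(s)=\begin{cases}G_0(s)&\text{if }D<s<n-L-D,\\ G_{\max}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:good}
There is a constant $A$ such that with high probability the following hold for every choice of the corrupted reads.
\begin{enumerate}[(i)]
\item Any $L$ consecutive positions in $\{0,\dots,n-L\}$ contain at least one and at most $AL$ starting points, counted with multiplicity.
\item There are at most $n^{1-\eta}$ wide gaps. For every $s$, fewer than $A$ of them meet $[s-D,s+D]$, and $G_0(s)\le G_{\max}$.
\item If $|T_i-T_j|>L$, then $2w(i,j)>G(T_i)+G(T_j)+2\eta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
A given set of $y$ positions contains no starting point with probability at most $e^{-\rho y}$. Since $\lambda>1$, this gives the lower bound in (i), and the Chernoff bound gives the upper bound. In particular all gaps have length at most $L$. The expected number of wide gaps is at most $n^{1-\lambda\eta+o(1)}=o(n^{1-\eta})$.

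There are at most $(3DL)^k$ ways to choose $k$ intervals of length at most $L$ that meet $[s-D,s+D]$. If their total length is $y$, they are distinct gaps with probability at most $e^{-\rho(y-k)}$. Take $k=A$, an integer greater than $1/\eta$. A union bound over $s$ shows that with high probability no interval $[s-D,s+D]$ meets $A$ wide gaps. Summing over $k<A$, the probability that the events found so far hold and $G_0(s)\ge y$ is at most $L^{O(1)}e^{-\rho y}$. By Markov's inequality and a union bound over the integers $0\le y\le AL$, with high probability
\[
\#\{s:G_0(s)\ge y\}\le n^{1+\eta}e^{-\rho y}\qquad\text{for all }y.
\]
The right side is less than $1$ when $y>G_{\max}$, which completes (ii).

For $y\le G_{\max}$ the right side is at least $1$, so the same bound holds for $G$ with an extra factor $3D$. Summing over the possible values of $\lfloor G(s)\rfloor$ gives
\begin{equation}\label{eq:pairs}
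\#\{(s,t):G(s)+G(t)\ge y\}\le L^{O(1)}n^{2+2\eta}e^{-\rho y}\qquad\text{for all }y.
\end{equation}
Condition on starting points that satisfy~\eqref{eq:pairs}. If (iii) fails for some corruption, then by~\eqref{eq:repeat} there are $s$, $t$, and $0\le g\le L$ with
\[
|s-t|>L,\qquad G(s)+G(t)\ge2g-2\eta L,\qquad\ed\bigl(X[s+g,s+L),X[t,t+L-g)\bigr)\le4\eps L.
\]
These two substrings are disjoint and independent of $T$. By Lemma~\ref{lem:rates}(c), the last event has probability at most $e^{-LF(1-g/L)}$. The expected number of such triples is therefore at most
\[
L^{O(1)}n^{2+2\eta}e^{2\rho\eta L}\max_{0\le g\le L}e^{-2\rho g-LF(1-g/L)}\le n^{2+2\eta+2\lambda\eta-\Phi+o(1)}\to0.\qedhere
\]
\end{proof}

The rest of this subsection is deterministic and assumes (i)--(iii). A \emph{walk} is a sequence of reads in which successive starting points differ by at most $L$. By (iii), every path in $H$ is a walk. By~\eqref{eq:true}, reads that are consecutive in the true order are adjacent in $H$ unless a wide gap separates them.

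A \emph{barrier} is an interval $[s,s+L]\subset[\min_iT_i,\max_iT_i]$, with $s$ an integer, that meets no wide gap. The reads starting in a barrier induce a nonempty connected subgraph of $H$, and a walk cannot cross the barrier without visiting one of them. By (i) and (ii), every subinterval of $[\min_iT_i,\max_iT_i]$ of length $3AL$ contains a barrier. The \emph{span} of a component is the smallest interval containing its starting points. A component contains all reads of every barrier inside its span. Consequently,
\begin{equation}\label{eq:spans}
\text{the spans of two different components overlap in length less than }3AL.
\end{equation}

\begin{lemma}\label{lem:local}
\begin{enumerate}[(a)]
\item A walk whose inner terms all lie in small components stays within distance $O(L^4)$ of its first term.
\item Each list made in Step 2, or its reversal, has $T_i\le T_j+O(L^2)$ whenever $i$ precedes $j$.
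\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s$ be the first starting point of the walk. At most $A$ components have a read starting in $[s-D,s+D]$, so at most $3AL^3$ reads of small components start there. Erase the loops from any initial part of the walk. The result has at most $3AL^3$ inner terms before it leaves this interval, and these carry it a distance $O(L^4)$, which is less than $D$. So it never leaves, and it ends within $O(L^4)$ of $s$.

(b) Write $d_H$ for graph distance. Suppose that $u$ and $v$ are in the same component and $|T_u-T_v|\le L$. On each side of them, within distance $O(L)$, there is either a barrier or the extreme starting point. An excursion of a path from $u$ to $v$ beyond such a barrier begins and ends in the barrier, so it can be replaced by a path inside the barrier. Hence $u$ and $v$ are connected by reads starting in an interval of length $O(L)$. By (i), $d_H(u,v)\le\Delta$ for a fixed $\Delta=O(L)$.

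Now let $u,v,v'$ be in one component, with $T_u$ between $T_v$ and $T_{v'}$. A shortest path from $v$ to $v'$ visits a read starting within $L$ of $T_u$, so
\begin{equation}\label{eq:between}
d_H(v,v')\ge d_H(v,u)+d_H(u,v')-2\Delta.
\end{equation}
Let $r_0$ be the read picked first in Step 2. By symmetry we may assume $T_r\le T_{r_0}$. Suppose $T_v-T_u>4\Delta L$, so that $d_H(u,v)>4\Delta$. If $T_u\ge T_r$, then~\eqref{eq:between} gives $d_H(r,v)>d_H(r,u)$. If $T_u<T_r$, then
\[
d_H(r_0,r)\ge d_H(r_0,u)\ge d_H(r_0,r)+d_H(r,u)-2\Delta.
\]
Thus $d_H(r,u)\le2\Delta$, while $d_H(r,v)\ge d_H(u,v)-d_H(r,u)>2\Delta$. In both cases $u$ is listed before $v$.
\end{proof}

By part (b) and (i), the place of a read in the suitably oriented list differs by $O(L^2)$ from its true rank in its component. So one tip, the \emph{left tip}, contains the first $L^3/2$ reads of the component in the true order and is contained in the first $5L^3/4$. The symmetric statement holds for the \emph{right tip}. Each tip lies in an interval of length $O(L^4)$. At least $L^3/2$ reads lie between the two tips, so by (i) we can choose a barrier strictly between them.

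Number the large components $C_1,\dots,C_\nu$ in the order of their chosen barriers. By (ii) there are at most $n^{1-\eta}+1$ components, so the small ones hold $o(N)$ reads and $\nu\ge1$. Removing the chosen barriers splits the line into \emph{regions}, numbered $0,\dots,\nu$. No component enters or crosses the chosen barrier of another. Hence every small component lies in one region, the left tip of $C_k$ lies in region $k-1$, and its right tip lies in region $k$. For $1\le k<\nu$ we call the two tips in region $k$ \emph{partners}. The remaining two tips are \emph{outer}.

\begin{lemma}\label{lem:partners}
Let $E$ be a tip and let $s$ be within $D/2$ of a starting point of $E$. If $E$ has a partner, then the cost of $E$ and its partner is at most $G(s)$. If $E$ is outer, then $G(s)=G_{\max}$.
\end{lemma}

\begin{proof}
The reads before the first read of $C_1$ are all in small components, and in the true order they form a walk. By (i) and Lemma~\ref{lem:local}(a), the left tip of $C_1$ is within $O(L^4)$ of position $0$. The other outer tip is symmetric. This proves the second claim.

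Suppose $E$ is in region $k$ with $1\le k<\nu$. In the true order, let $u$ be the last read of $C_k$ and let $v$ be the first later read that belongs to a large component. Then $v\in C_{k+1}$. By~\eqref{eq:spans} and (i), only $O(L)$ reads of $C_{k+1}$ precede $v$. So $u$ and $v$ lie in the two tips of region $k$. The reads from $u$ to $v$ in the true order form a walk through small components, which changes component only across wide gaps. By~\eqref{eq:true}, the cost of the two tips is at most the total length of these gaps. By Lemma~\ref{lem:local}(a) they are all within $O(L^4)$ of $E$, so their total length is at most $G_0(s)\le G(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We claim that Step 4 joins only partners. Suppose that its first mistake is to join tips $E$ and $E'$, at cost $\gamma$. Some pair of partners is still available at that moment, so $\gamma\le G_{\max}$ by Lemma~\ref{lem:partners}. If $E$ has a partner, then that partner is also still available. So, whether or not $E$ is outer, Lemma~\ref{lem:partners} gives $G(s)\ge\gamma$ for all $s$ within $D/2$ of $E$. The same holds for $E'$.

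Take a path of weight $\gamma$ from $E$ to $E'$ as in Step 3, and represent each edge by a pair of reads attaining its weight. Call such a pair $(i,j)$ \emph{distant} if $|T_i-T_j|>L$. The tips $E$ and $E'$ lie in different regions, so the path has a distant pair. By Lemma~\ref{lem:local}(a), the first distant pair begins within $O(L^4)$ of $E$, and the last one ends within $O(L^4)$ of $E'$. If there is only one distant pair $(i,j)$, then
\[
G(T_i)+G(T_j)\ge2\gamma\ge2w(i,j).
\]
If there are several, then the first or the last has weight at most $\gamma/2$, and for that pair
\[
G(T_i)+G(T_j)\ge\gamma\ge2w(i,j).
\]
Both conclusions contradict (iii), which proves the claim.

Up to reversal, Step 5 therefore outputs the lists of $C_1,\dots,C_\nu$ in this order, each correctly oriented. By Lemma~\ref{lem:local}(b) and~\eqref{eq:spans}, this layout is accurate.
\end{proof}

\subsection{From the layout to the sequence}\label{sec:sequence}

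Let $0<\eps\le\ci/14$, and set
\[
a=\Bigl(2+\frac4\ci\Bigr)\eps,\qquad\theta=\min\Bigl\{\sqrt a,\frac37\Bigr\},\qquad C(\eps)=\frac{1+2a/\theta}{1-\theta-2\eps}.
\]
Since $\ci<1$, we have $\eps<1/14$ and $a<3/7$. It follows that $a<\theta$, that $\theta+\eps<1/2$, and that $C(\eps)<7$. Also $C(\eps)=1+O(\sqrt\eps)$.

Say that read $j$ \emph{follows} read $i$ if $(i,j)$ fits at a shift $g$ with $0\le g-(1-\theta)L\le\sqrt L$. For such a pair, fix $g$ and a string $S$ as in~\eqref{eq:fit}. Fix also an alignment $f$ of $S[0,L)$ to $\wt R_i$ and an alignment $f'$ of $S[g,g+L)$ to $\wt R_j$. The algorithm continues as follows.
\begin{enumerate}
\setcounter{enumi}{5}
\item Divide the layout into \emph{batches} of $L^4$ consecutive entries, discarding the remainder. In each batch, grow a chain of distinct reads, each following the one before, until it cannot be extended at either end.
\item For each consecutive pair $(i,j)$ in a chain, independently choose $k$ uniformly in $\{0,\dots,L-g\}$. Delete the part of $\wt R_i$ from position $f(g+k)$ on, and the part of $\wt R_j$ before position $f'(k)$. Concatenate what remains of the reads in the chain.
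\item If most chains end earlier in the layout than they begin, reverse the order of the batches. Output the concatenation of the strings made from the batches.
\end{enumerate}
Step 7 is well defined, because $f'(k)\le(\theta+\eps)L<L/2$ and $f(g+k)\ge(1-\theta-\eps)L>L/2$.

Once the layout is known, the rare atypical parts of $X$ can be ignored. Call a position $s$ \emph{regular} if its \emph{window} $[s-D,s+D]$ is contained in $[0,n-L]$, every closed subinterval of the window of length $\sqrt L$ contains a starting point, and
\begin{equation}\label{eq:regular}
\ed(X[J],X[J'])\ge\ci\,\frac{|J|+|J'|}2-L^{2/3}
\end{equation}
for all disjoint intervals $J,J'$ of length at most $L$ in the window. By Lemma~\ref{lem:rates}(a) and McDiarmid's inequality, a position away from the ends is irregular with probability at most $L^{O(1)}e^{-L^{1/3}}$. So with high probability at most $n/L^{10}$ positions are irregular.

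For the analysis, fix an alignment $\varphi_i$ of $\wt R_i$ to $R_i$ for each $i$. The two cuts made in Step 7 correspond to the positions
\[
y(k)=T_i+\varphi_i(f(g+k))\qquad\text{and}\qquad y'(k)=T_j+\varphi_j(f'(k))
\]
of $X$.

\begin{lemma}\label{lem:cut}
Suppose that $j$ follows $i$ and that both reads lie in the window of a regular position. Then $|T_j-T_i-g|\le(2\eps+o(1))L$, and the average of $|y(k)-y'(k)|$ over $0\le k\le L-g$ is at most $(2\eps a/\theta+o(1))L$.
\end{lemma}

\begin{proof}
Divide $[0,L-g)$ into blocks of length $h=L^{3/4}$ and a shorter remainder. For a block $[k,k+h)$, put $W=S[g+k,g+k+h)$, $J=[y(k),y(k+h))$, $J'=[y'(k),y'(k+h))$, and
\[
\kappa=\ed(W,X[J])+\ed(W,X[J']).
\]
By (E3), the numbers $\kappa$ of all blocks sum to at most $4\eps L$. Comparing lengths gives $|J|+|J'|\ge2h-\kappa$. If $J$ and $J'$ are disjoint, then~\eqref{eq:regular} yields $\kappa\ge\ci(h-\kappa/2)-L^{2/3}$, that is,
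\[
\kappa\ge\kappa_0:=\frac{\ci h-L^{2/3}}{1+\ci/2}.
\]
The blocks with $\kappa\ge\kappa_0$ and the remainder account for at most $4\eps Lh/\kappa_0+h+1=(a+o(1))L$ values of $k$. In every other block, $J$ and $J'$ intersect and have length at most $2h$, so $|y-y'|\le4h$ throughout the block. There is at least one such block, because $L-g=(\theta-o(1))L$ and $\theta>a$.

The function $\sigma(t)=\varphi_i(f(t))-t$ vanishes at $0$ and at $L$. By (E3) its total variation is at most $2\eps L$, so any two of its values differ by at most $\eps L$. The same holds for $\sigma'(t)=\varphi_j(f'(t))-t$. We have
\[
y(k)-y'(k)=T_i+g-T_j+\sigma(g+k)-\sigma'(k),
\]
and this is at most $4h$ in absolute value for some $k$. Hence $|T_i+g-T_j|\le2\eps L+4h$, and $|y(k)-y'(k)|\le2\eps L+4h$ for all $k$. The difference exceeds $4h$ for at most a fraction $a/\theta+o(1)$ of the values of $k$, which gives the bound on the average.
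\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Orient the layout correctly. Let $t_1\le t_2\le\cdots$ be the sorted starting points of the listed reads, and put $t_0=0$. To the batch in places $r+1,\dots,r+L^4$ assign the interval $J=[t_r,t_{r+L^4})$. By Lemma~\ref{lem:local}(a), these consecutive intervals have length $O(L^8)$ each and cover all but $O(L^8)$ positions of $X$. Call the batch \emph{good} if $t_r$ is regular. By (i), different batches have different $t_r$. So at most $n/L^{10}$ of the $\Theta(n/L^4)$ batches are bad, and their intervals and output strings have total length $o(n)$.

Consider a good batch. The reads starting in the window of $t_r$ belong to one large component, so all of them are listed. We have $|J|=\Omega(L^4)$ by (i), and $|J|\le L^{4.5}$ by regularity. Places in the layout differ from true ranks among the listed reads by $O(L^2)$. Hence the batch consists of the reads starting in $J$, up to reads starting within $O(L^{2.5})$ of an endpoint of $J$.

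By Lemma~\ref{lem:cut}, the starting point increases by at least $(1-\theta-2\eps-o(1))L$ at each step of the chain. The chain therefore has at most
\[
\frac{(1+o(1))\,|J|}{(1-\theta-2\eps)L}
\]
reads. By regularity, each read of the batch follows a read that starts $(1-\theta+o(1))L$ earlier, and is followed by one that starts that much later. Since the chain cannot be extended, it begins within $O(L^{2.5})$ of the left endpoint of $J$ and ends within $O(L^{2.5})$ of the right endpoint. In particular, it runs forward in the correctly oriented layout. Most batches are good, so Step 8 finds the correct orientation.

By (E3), the retained part of the $l$th read of the chain is within $\eps L$ edits of a substring $X[u_l,v_l)$, where $v_l=y(k)$ and $u_{l+1}=y'(k)$ at the $l$th cut. By induction on $l$, the concatenation of the first $l$ of these substrings is within $\sum_{l'<l}|v_{l'}-u_{l'+1}|$ edits of $X[u_1,v_l)$. So the string made from the batch is at edit distance at most
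\[
\eps L\cdot(\text{number of reads in the chain})+\sum_l|v_l-u_{l+1}|+O(L^{2.5})
\]
from $X[J]$. By Lemma~\ref{lem:cut}, the mean of this bound over the random cuts is at most $(C(\eps)\eps+o(1))|J|$. Now sum over the batches, using (E1). Given $X$, $T$, and the corrupted reads, the $O(n/L)$ terms $|v_l-u_{l+1}|$ are independent and of size $O(L)$. By Chebyshev's inequality, their sum is within $o(n)$ of its mean with high probability.
\end{proof}

\section{The adversary and its analysis}\label{sec:adversary}

We now prove Theorem~\ref{thm:main}(b). We construct a \emph{planted model} in which $X$ consists mostly of $M$ long blocks in a uniformly random order, and in which the corrupted reads do not depend on that order. A second moment calculation then shows that $(X,T)$ has nearly the same law in the planted model as in the true one. Comparing planted and uniform models is a standard technique; see, e.g.,~\cite{AC}.

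\subsection{The planted model}

The following is a form of the classical permutation network~\cite{Waksman}.

\begin{lemma}\label{lem:network}
For every $M$ there is a finite directed multigraph with the following properties. It has a source with a single outgoing edge and a sink with a single incoming edge. Every other vertex, called a \emph{switch}, has two incoming and two outgoing edges. There are $M$ marked edges between switches, and for every ordering $\pi$ of them some Eulerian trail from the source to the sink visits them in the order $\pi$.
\end{lemma}

\begin{proof}
Take parallel directed wires $0,\dots,M$. Choose a finite sequence of transpositions such that every permutation of the wires is the product of a subsequence. For each transposition in turn, let the two corresponding wires meet at a switch. By going straight or crossing over at each switch, we can split this network into $M+1$ paths that realize any given bijection from inputs to outputs. Attach input $0$ to the source and output $0$ to the sink. For $1\le j\le M$, fuse output $j$ and input $j$ into the $j$th marked edge. The bijection $0\mapsto\pi(1)$, $\pi(k)\mapsto\pi(k+1)$ for $k<M$, $\pi(M)\mapsto0$ gives the required trail.
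\end{proof}

Assume $\Phi<2$ and fix $x\in(0,1]$ with $\psi(x)<2$. Put $m=\lfloor xL/4\rfloor$ and $g=L-4m$, and take $Q$ and $\Gamma$ from Lemma~\ref{lem:Q} with $k=\lfloor\eps L\rfloor$. By the definition of $I$ we have $p\ge e^{-mI(4\eps/x)-o(m)}$, so
\begin{equation}\label{eq:Lambda}
\Lambda:=\Gamma^2e^{\rho g}\le n^{\psi(x)/2+o(1)}=o(n/L).
\end{equation}
Fix $\delta\in(0,1/10)$ and a large integer $M$. Let $K$ be the number of switches in Lemma~\ref{lem:network}, so that there are $2K+1$ edges, and fix one trail for each $\pi$. Put $b=\lfloor(1-\delta)n/M\rfloor$ and $\zeta=\lfloor\delta n/(6K)\rfloor$. The planted model is generated as follows.
\begin{enumerate}
\item \emph{Lengths.} Every edge except the one into the sink gets an independent uniform integer length in $[\zeta,2\zeta)$, increased by $b$ if the edge is marked. The edge into the sink gets the length that brings the total to $n$, which is at least $\zeta$.
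\item \emph{Labels.} Every edge gets a string of its length. At each switch, the suffixes of length $2m$ of the two incoming labels are drawn from $Q$, and so are the prefixes of length $2m$ of the two outgoing labels. These $2K$ draws are independent, and all other letters are independent and uniform.
\item \emph{Sequence.} Choose $\pi$ uniformly and independently, and let $X$ be the concatenation of the labels along its trail. Let $s_1<\dots<s_{2K}$ be the \emph{junctions}, the positions at which a new label begins.
\item \emph{Starting points.} Draw the $T_i$ independently and uniformly from $\{0,\dots,n-L\}\setminus Z_s$, where
\[
Z_s=\bigcup_{k=1}^{2K}[s_k+2m-L,\,s_k-2m).
\]
Each of these intervals has length $g$.
\item \emph{Corruption.} Assign read $i$ to the edge whose label occupies $[t,t')$ if $t-2m\le T_i<t'+2m-L$, dropping the upper bound for the edge into the sink. The read lies inside this label, except possibly for an overhang of at most $2m$ letters at one end. There are two candidates for the overhang, taken from the two labels on the other side of the switch. By (E2) they are within $2\lfloor\eps L\rfloor$ edits of each other. Replace the overhang by a string within $\lfloor\eps L\rfloor$ edits of both, chosen by a rule that depends only on the unordered pair of candidates.
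\end{enumerate}
The string needed in the last step can be found halfway along a shortest sequence of edits. Thus $\ed(R_i,\wt R_i)\le\eps L$ always holds.

Let $\mathcal F$ consist of the labels together with, for every read, its edge and its offset $T_i-t$. Every trail has the same first edge and the same last edge, so the set of possible pairs (edge, offset) does not depend on $\pi$. Therefore
\begin{equation}\label{eq:hidden}
\text{the corrupted reads are determined by $\mathcal F$, and $\pi$ is uniform and independent of $\mathcal F$.}
\end{equation}

\subsection{Analysis of the planted model}

\begin{lemma}\label{lem:tv}
For fixed $\delta$ and $M$, the total variation distance between the laws of $(X,T)$ in the planted model and in the true model tends to $0$.
\end{lemma}

\begin{proof}
It suffices to prove this conditionally on each $\pi$. The vector $s$ of junctions is then uniform on a set of $\zeta^{2K}$ vectors, and distinct junctions are at least $\zeta$ apart. Given $s$, the planted law has density $\alpha_s(X)\beta_s(T)$ with respect to the true law. Here
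\[
\beta_s(T)=\mathbf 1\{\text{no $T_i$ is in $Z_s$}\}\Bigl(1-\frac{2Kg}{n-L+1}\Bigr)^{-N}.
\]
The $4K$ disjoint blocks $[s_k-2m,s_k)$ and $[s_k,s_k+2m)$ are matched in pairs, and $\alpha_s$ is the product over these pairs of the density of $Q$.

Let $s'$ be an independent copy of $s$, and let $j=j(s,s')$ be the number of junctions of $s$ that are within $L$ of a junction of $s'$. Write $\E_0$ for expectation in the true model. The function $\alpha_{s'}$ does not depend on the blocks at the other $2K-j$ junctions of $s$. Integrate $\alpha_s$ over those blocks. By Lemma~\ref{lem:Q}, each factor is then bounded by $1$, $\Gamma$, or $\Gamma^2$, according as it has zero, one, or two blocks left. Since $2j$ blocks are left and $\E_0\alpha_{s'}=1$,
\[
\E_0[\alpha_s\alpha_{s'}]\le\Gamma^{2j}.
\]
Since $NL^2/n^2\to0$ and $|Z_s\cap Z_{s'}|\le gj$,
\[
\E_0[\beta_s\beta_{s'}]=\Bigl(1-\frac{|Z_s\cup Z_{s'}|}{n-L+1}\Bigr)^N\Bigl(1-\frac{2Kg}{n-L+1}\Bigr)^{-2N}\le(1+o(1))\,e^{\rho gj}.
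\]
For fixed $s'$, there are $O(L^jn^{2K-j})$ vectors $s$ with a given value of $j$, so this value has probability $O((L/n)^j)$. The second moment of the planted density is therefore at most
\[
(1+o(1))\,\E\,\Lambda^{j(s,s')}\le1+o(1)+\sum_{j=1}^{2K}O\bigl((\Lambda L/n)^j\bigr)=1+o(1),
\]
by~\eqref{eq:Lambda}. So the density tends to $1$ in mean square, and the lemma follows.
\end{proof}

The next lemma says that knowing the blocks of $X$ is of almost no use without their order.

\begin{lemma}\label{lem:useless}
For every $\delta$ there is an $M$ such that the following holds in the planted model for all large $n$. For every algorithm that is given $\mathcal F$, with probability at least $1-\delta$:
\begin{enumerate}[(a)]
\item the string $\wh X$ that it outputs satisfies $\ed(X,\wh X)\ge(\cb-O(\delta))n$;
\item the ordering that it outputs has a fraction $1/2+O(\delta)$ of the pairs of reads in the right order.
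\end{enumerate}
The implicit constants are absolute.
\end{lemma}

\begin{proof}
(a) Let $Y_j$ consist of the $b$ letters that come after the first $2m$ letters of the $j$th marked label. The strings $Y_1,\dots,Y_M$ are independent and uniform. Their concatenation $Y_\pi=Y_{\pi(1)}\cdots Y_{\pi(M)}$ is a subsequence of $X$, so $\ed(X,Y_\pi)\le\delta n+M$.

Say that a string $z$ is \emph{close} to $Y_j$ if $\ed(z,Y_j)<(\cb-\delta)b$. This forces $|z|\le2b$. For fixed $z$ and $j$ it has probability at most $e^{-2\delta^2b}$, by Lemma~\ref{lem:rates}(b) and McDiarmid's inequality. Put $r_0=\lceil2\delta^{-2}\ln q\rceil$, which does not depend on $M$. The probability that some $z$ is close to $r_0$ of the $Y_j$ is at most
\[
q^{2b+1}M^{r_0}e^{-2\delta^2br_0}\to0.
\]
Condition on a value of $\mathcal F$ for which there is no such $z$, and on $\wh X$. By~\eqref{eq:hidden}, $\pi$ is still uniform. We may assume $|\wh X|\le2n$, since otherwise $\ed(X,\wh X)>n$.

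Consider the decompositions $\wh X=z_1\cdots z_M$, with empty pieces allowed, whose $M-1$ cut points are multiples of $\lceil\delta b\rceil$. At most $3M/\delta$ multiples are available, so there are at most $(4e/\delta)^M$ such decompositions. Let $r=\lceil\delta M\rceil$. For one decomposition, the probability that $z_k$ is close to $Y_{\pi(k)}$ for at least $r$ indices $k$ is at most
\[
\binom Mr\,r_0^r\,\frac{(M-r)!}{M!}=\frac{r_0^r}{r!}.
\]
As $r!$ grows faster than exponentially in $M$, we can choose $M$ with $(4e/\delta)^Mr_0^r/r!\le\delta/3$. Outside an event of this probability, every such decomposition satisfies
\[
\sum_{k=1}^M\ed(z_k,Y_{\pi(k)})\ge(1-\delta)M(\cb-\delta)b.
\]
By (E3), some unrestricted decomposition of $\wh X$ makes this sum equal to $\ed(\wh X,Y_\pi)$. Rounding its cut points down changes the sum by at most $2M\lceil\delta b\rceil$. Hence $\ed(\wh X,Y_\pi)\ge(\cb-O(\delta))n$, which gives (a).

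(b) With high probability each marked edge has at most $2N/M$ reads, and the unmarked edges have at most $2\delta N$ reads in total. Condition on such an $\mathcal F$ and on the ordering. All but $O((\delta+1/M)N^2)$ pairs of reads lie on two different marked edges. Among these pairs, the number ordered rightly minus the number ordered wrongly equals $\sum_{j<k}c_{jk}\xi_{jk}$. Here the $c_{jk}$ are fixed numbers with $|c_{jk}|\le4N^2/M^2$, and $\xi_{jk}=\pm1$ records whether $j$ precedes $k$ in $\pi$. The signs have mean zero, and two signs with disjoint index pairs are independent. So the sum has mean zero and variance $O(N^4/M)$. For large $M$, Chebyshev's inequality bounds its absolute value by $\delta N^2$ with probability at least $1-\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Given $(X,T)$, the adversary samples the corrupted reads from their conditional law given $(X,T)$ in the planted model. If $(X,T)$ has planted probability zero, it leaves the reads unchanged. This strategy respects the error bound. By Lemma~\ref{lem:tv}, the joint law of $X$, $T$, and the corrupted reads is within $o(1)$ of the planted law in total variation. By~\eqref{eq:hidden}, Lemma~\ref{lem:useless} applies to every algorithm that sees only the corrupted reads. Its conclusions therefore hold in the true model with probability at least $1-\delta-o(1)$, uniformly over algorithms. Letting $\delta$ tend to $0$ slowly enough with $n$ completes the proof.
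\end{proof}

\begin{remark}
If $\eps>\ci/4$, then the bound $\ed(X,\wh X)\ge(\cb-o(1))n$ holds for any number of reads and any read length with $L\to\infty$ and $L=o(n)$. To see this, take all letters of the labels independent and uniform, forbid no starting points, and assign each read to the label that contains its middle letter. Then $(X,T)$ has exactly the true law, and overhangs have length at most $\lceil L/2\rceil$. With high probability, at each of the $K$ switches the two incoming suffixes of this length are within $2\lfloor\eps L\rfloor$ edits of each other, and so are the two outgoing prefixes. On this event the corruption step can be carried out as before, and the proof of Lemma~\ref{lem:useless}(a) is unchanged.
\end{remark}

\section{Discussion and future work}\label{sec:discussion}

Apart from the boundary $\Phi=2$, we have determined at every error rate when adversarially corrupted reads of a random sequence can be put in order. For reconstruction in edit distance, the impossibility result also holds at every error rate, but we proved the matching positive result only for $\eps\le\ci/14$. Does $\Phi>2$ allow an error below $\cb n$, by a constant factor, for every $\eps<\ci/4$? Given Theorem~\ref{thm:main}(a), what remains is to merge reads whose order is already known up to $O(L^2)$ positions.

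Our algorithm runs in polynomial time, but the exponent depends on $\Lb$ and $q$ because we test~\eqref{eq:fit} by exhaustive search. It would be useful to reach the threshold in nearly linear time. Good numerical bounds on $I$ would also make the phase diagram quantitative at the error rates met in practice.

Finally, the layout algorithm succeeds on any sequence and any starting points that satisfy the three conditions of Lemma~\ref{lem:good}. The third is a bridging condition for approximate repeats. For real genomes it is probably too strong, since even without errors some repeats may be left unbridged~\cite{BBT}. Finding the right condition for a given sequence remains open, as does the question from~\cite{GMR} of reads whose quality varies.

\begin{thebibliography}{99}

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{Proc.\ IEEE FOCS}, 2008.

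\bibitem{AW} R.~Arratia and M.~S. Waterman. A phase transition for the score in matching random sequences allowing deletions. \emph{Annals of Applied Probability}, 4(1):200--225, 1994.

\bibitem{BS} G.~Bilardi and M.~Schimd. Computable bounds and Monte Carlo estimates of the expected edit distance. arXiv:2211.07644.

\bibitem{BBT} G.~Bresler, M.~Bresler, and D.~Tse. Optimal assembly for high throughput shotgun sequencing. \emph{BMC Bioinformatics}, 14(Suppl 5):S18, 2013.

\bibitem{CDK} D.~G. Corneil, F.~F. Dragan, and E.~K\"ohler. On the power of BFS to determine a graph's diameter. \emph{Networks}, 42(4):209--222, 2003.

\bibitem{DFS} M.~Dyer, A.~Frieze, and S.~Suen. The probability of unique solutions of sequencing by hybridization. \emph{Journal of Computational Biology}, 1(2):105--110, 1994.

\bibitem{GMR} S.~Ganguly, E.~Mossel, and M.~Z. R\'acz. Sequence assembly from corrupted shotgun reads. In \emph{Proc.\ IEEE ISIT}, 2016. arXiv:1601.07086.

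\bibitem{LKT} K.-K. Lam, A.~Khalak, and D.~Tse. Near-optimal assembly for shotgun sequencing with noisy reads. \emph{BMC Bioinformatics}, 15(Suppl 9):S4, 2014.

\bibitem{LW} E.~S. Lander and M.~S. Waterman. Genomic mapping by fingerprinting random clones: a mathematical analysis. \emph{Genomics}, 2(3):231--239, 1988.

\bibitem{MY} S.~Marcovich and E.~Yaakobi. Reconstruction of strings from their substrings spectrum. arXiv:1912.11108.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MBT} A.~S. Motahari, G.~Bresler, and D.~Tse. Information theory of DNA shotgun sequencing. \emph{IEEE Transactions on Information Theory}, 59(10):6273--6289, 2013.

\bibitem{MRTM} A.~Motahari, K.~Ramchandran, D.~Tse, and N.~Ma. Optimal DNA shotgun sequencing: noisy reads are as good as noiseless reads. In \emph{Proc.\ IEEE ISIT}, pages 1640--1644, 2013.

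\bibitem{SCT} I.~Shomorony, T.~Courtade, and D.~Tse. Do read errors matter for genome assembly? In \emph{Proc.\ IEEE ISIT}, 2015. arXiv:1501.06194.

\bibitem{Ukkonen} E.~Ukkonen. Approximate string-matching with $q$-grams and maximal matches. \emph{Theoretical Computer Science}, 92(1):191--211, 1992.

\bibitem{Waksman} A.~Waksman. A permutation network. \emph{Journal of the ACM}, 15(1):159--163, 1968.

\end{thebibliography}

\appendix

\section{Proofs of the results on edit distance}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
By (E1), the three sequences
\[
\E\,\ed(U_m,V_m),\qquad\min_z\E\,\ed(z,U_m),\qquad-\ln\P\bigl(\ed(U_m,V_m)\le dm\bigr)
\]
are subadditive in $m$. By Fekete's lemma, each of them divided by $m$ converges to its infimum. This gives the existence of the limits, part (c), and the first claim of (b).

For (a), let $U'_m$ and $V'_k$ be further independent uniform strings. Then
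\[
\ci(k+m)\le\E\,\ed(U_kU'_m,\,V_mV'_k)\le2\,\E\,\ed(U_k,V_m).
\]
For the rest of (b), the triangle inequality gives $\E\,\ed(U_m,V_m)\le2\,\E\,\ed(z,U_m)$ for every $z$, so $\ci\le2\cb$. Averaging over $z=V_m$ gives $\cb\le\ci$.

We turn to (d). The function $I$ is nonincreasing, with $I(0)=\ln q$. By (E1),
\[
\P\bigl(\ed(U_{2m},V_{2m})\le(d+d')m\bigr)\ge\P\bigl(\ed(U_m,V_m)\le dm\bigr)\,\P\bigl(\ed(U_m,V_m)\le d'm\bigr),
\]
so $I$ is midpoint convex. Being bounded, it is convex and continuous on $(0,\infty)$. For $d<\ci$, part (a) and McDiarmid's inequality give $I(d)\ge(\ci-d)^2$. For $d>\ci$ the probability tends to $1$, so $I(d)=0$, and $I(\ci)=0$ by continuity.

Finally, let $r=\lfloor dm\rfloor$ and count the strings of length $m$ within $r$ edits of a given one. Substitutions alone give at least $\binom mr$ of them. For an upper bound, write an edit script from left to right as at most $m+r$ operations, all but at most $r$ of which copy a letter. Each of the other operations has one of $2q$ types. So the count is at most $(r+1)\binom{m+r}r(2q)^r$. Both bounds are $\exp\{m(d\ln(1/d)+O(d))+o(m)\}$. Dividing by $q^m$ gives the expansion of $I$, and with it continuity at $0$.
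\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
For $u\in\Sigma^m$ let $\mu(u)=\P(\ed(u,V_m)\le k)$. Then $q^{-m}\le\mu(u)\le1$ and $\E\,\mu(U_m)=p$. The sets
\[
B_i=\{u:2^{-i-1}<\mu(u)\le2^{-i}\}
\]
partition $\Sigma^m$ into $O(m)$ classes, and Markov's inequality gives $\P(U_m\in B_i)\le2^{i+1}p$. By the pigeonhole principle, there are $i$ and $j$ such that
\[
B=\{(u,v)\in B_i\times B_j:\ed(u,v)\le k\}
\]
has probability $p'=\Omega(p/m^2)$ under the uniform distribution. Since $B\subset B_i\times B_j$, we also have $p'\le2^{i+j+2}p^2$.

Let $(u_1,v_1)$ and $(u_2,v_2)$ be independent and uniform in $B$, and let $Q$ be the law of the pair of concatenations $(u_1v_2,\,v_1u_2)$. By (E1) these two strings are within $2k$ edits of each other. The density of $Q$ is at most $(p')^{-2}=O(m^4)/p^2$. The density of $u_1$ is at most $2^{-i}/p'$, and by the symmetry of edit distance the density of $v_2$ is at most $2^{-j}/p'$. The first marginal of $Q$ therefore has density at most
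\[
\frac{2^{-i-j}}{(p')^2}\le\frac{4p^2}{(p')^3}=\frac{O(m^6)}p,
\]
and the same bound holds for the second.
\end{proof}

\end{document}
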